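# Minimaxity of Sets of Linear Combinations of Restricted Normal Mean Estimators under Correlation and Order Restrictions

Claude

*Autonomous unpublished manuscript*

For independent observations with positive location parameters, Kubokawa and Strawderman (2011) proved that the uniform prior generalized Bayes estimator of $\theta=A^t\mu$ is minimax under quadratic loss exactly when the off-diagonal elements of $AA^t$ are non-positive. We extend this theorem to $X\sim\mathcal N_k(\mu,\Sigma)$ with known $\Sigma$ and linearly independent restrictions $B\mu\ge0$. Put $V=B\Sigma B^t$ and $G=B\Sigma AA^t\Sigma B^t$. The inequalities $2g_{ij}\le v_{ij}(g_{ii}/v_{ii}+g_{jj}/v_{jj})$, $i\ne j$, are always necessary for minimaxity. They are also sufficient if the off-diagonal elements of $V^{-1}$ are non-positive, or if all first-order partial correlations of $V$ are non-positive. This decides minimaxity, for every $A$, under any two restrictions, for positive means with intraclass correlation, and for the simple and tree orders with independent observations and arbitrary variances. An umbrella order shows that the inequalities are not sufficient for every $V$. A sufficient condition valid for every $V$ is also given.

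*Key words and phrases:* Convex cone, generalized Bayes, linear combination, minimaxity, order restriction, quadratic loss, restricted parameter, Stein identity, total positivity.

## 1 Introduction

The generalized Bayes estimator against the uniform prior is minimax for a single lower-bounded location parameter (Katz (1961), Farrell (1964)). In higher dimensions, its minimaxity depends on how the loss, the covariance and the restriction are related. Hartigan (2004) showed that, for $X\sim\mathcal N_k(\mu,I_k)$ and the loss $\|\hat\mu-\mu\|^2$, its risk does not exceed that of $X$ on any closed convex set with an interior point. Other quadratic losses behave differently. Kumar and Sharma (1989) found that it is not minimax for the smallest or the largest of three ordered normal means, and Kubokawa (2012) proved non-minimaxity for a sum of positive parameters. Related comparisons for the restricted maximum likelihood estimator (MLE) are given by Rueda and Salvador (1995), Shinozaki and Chang (1999) and, recently, Freyberger and Kappenberg (2026). See van Eeden (2006) for a survey.

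Our setting is as follows. Let $X\sim\mathcal N_k(\mu,\Sigma)$, where $\Sigma$ is known and positive definite, and let $\mu$ lie in the cone
$$\Omega=\{\mu\mid B\mu\ge0\}.$$
Inequalities between vectors are coordinatewise. Unless otherwise stated, $B$ is an $r\times k$ matrix of rank $r$. For a known $k\times\ell$ matrix $A$, we estimate $\theta=A^t\mu$ under the loss $\|\hat\theta-\theta\|^2$. The unbiased estimator $\hat\theta^U=A^tX$ is minimax with constant risk; see Tsukuma and Kubokawa (2008), Marchand and Strawderman (2012) and the appendix. Writing $f_\Sigma$ for the density of $\mathcal N_k(0,\Sigma)$, the uniform prior generalized Bayes estimator is $\hat\theta^{GB}=A^t\hat\mu^{GB}$, where
$$\hat\mu^{GB}=X+\Sigma\nabla\log\psi(X),\qquad \psi(x)=\int_\Omega f_\Sigma(x-u)\,du. \tag{1.1}$$

The closest earlier result is Proposition 2.3 of Kubokawa and Strawderman (2011). For $B=I_k$ and independent, not necessarily normal, coordinates, it states that $\hat\theta^{GB}$ is minimax if and only if $(AA^t)_{ij}\le0$ for all $i\ne j$. The proof relies on the fact that $\hat\mu_i^{GB}$ depends on $X_i$ alone, which fails under correlation or order restrictions. Problems (3) and (4) of their concluding section ask about other convex cones and about Hartigan's theorem for a general $\Sigma$.

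To state our extension, define
$$V=(v_{ij})=B\Sigma B^t,\qquad G=(g_{ij})=B\Sigma AA^t\Sigma B^t,\qquad 
\gamma_{ij}=v_{ij}\Big(\frac{g_{ii}}{v_{ii}}+\frac{g_{jj}}{v_{jj}}\Big)-2g_{ij},$$
and consider the condition

**(NC)** $\gamma_{ij}\ge0$ for all $i\ne j$.

Let $v_{jl\cdot i}=v_{jl}-v_{ji}v_{il}/v_{ii}$. We use two types of dependence:

**(P)** $(V^{-1})_{ij}\le0$ for all $i\ne j$;

**(N)** $v_{jl\cdot i}\le0$ for all distinct $i,j,l$.

Condition (N) holds whenever $r\le2$, and whenever the off-diagonal elements of $V$ are non-positive.

The main result, Proposition 3.1, is that *if $V$ is block diagonal and each block satisfies (P) or (N), then $\hat\theta^{GB}$ is minimax if and only if (NC) holds.* A single block is allowed. For $B=I_k$ and diagonal $\Sigma$ we have $\gamma_{ij}=-2\sigma_{ii}\sigma_{jj}(AA^t)_{ij}$, so (NC) is the condition of Kubokawa and Strawderman. Hartigan's loss $AA^t=\Sigma^{-1}$ gives $G=V$ and $\gamma_{ij}=0$. As an illustration, take $\Sigma=I_k$, $\mu_1\le\dots\le\mu_k$ and the loss $\sum_iw_i(\hat\mu_i-\mu_i)^2$ with $w_i\ge0$. Then the estimator is minimax if and only if the sequence $w_1,\dots,w_k$ is concave.

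Section 2 shows that (NC) is necessary and derives a sufficient condition (SC), both for arbitrary $V$. It also determines the losses for which Hartigan's theorem holds with a general $\Sigma$. Section 3 proves the main result, gives examples, and shows that the assumption on $V$ cannot be dropped. Section 4 treats the MLE, independent non-normal coordinates and non-polyhedral sets. Integrability, a limit argument and the minimax value are handled in the appendix.

## 2 Conditions for Minimaxity and Non-minimaxity

### 2.1 A necessary condition for minimaxity

Let $\Delta(\mu)$ be the risk of $\hat\theta^{GB}$ minus that of $\hat\theta^U$. By Proposition A.1, $\hat\theta^{GB}$ is minimax if and only if $\Delta(\mu)\le0$ on $\Omega$.

Put $Y=BX$ and $\eta=B\mu$, so that $Y\sim\mathcal N_r(\eta,V)$ and $\eta\ge0$. Let $\Psi$ be the distribution function of $\mathcal N_r(0,V)$, with partial derivatives $\Psi_i$ and $\Psi_{ij}$. Let $h=\nabla\log\Psi$, and let $Dh$ be its Jacobian matrix, which is symmetric. Since $\psi(x)=\Psi(Bx)$, we have $\hat\mu^{GB}=X+\Sigma B^th(Y)$. Define
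$$\kappa=E[h(Y)],\qquad S=(s_{ij})=E[2Dh(Y)+h(Y)h(Y)^t]. \tag{2.1}$$
Every coordinate of $\kappa$ is positive. By Lemma A.1, $h$ and $Dh$ grow at most polynomially, so the identity of Stein (1981) applies and gives $E[(X-\mu)h(Y)^t]=\Sigma B^tE[Dh(Y)]$. Hence
$$E[\hat\mu^{GB}-\mu]=\Sigma B^t\kappa,\qquad E[(\hat\mu^{GB}-\mu)(\hat\mu^{GB}-\mu)^t]=\Sigma+\Sigma B^tSB\Sigma. \tag{2.2}$$
It follows that
$$\Delta(\mu)=\operatorname{tr}(GS)=\sum_i\frac{g_{ii}}{v_{ii}}(VS)_{ii}-\sum_{i<j}\gamma_{ij}s_{ij}, \tag{2.3}$$
where the second equality uses only the symmetry of $S$ and the definition of $\gamma_{ij}$.

The next lemma is a matrix version of the boundary integral calculation of Hartigan (2004).

**Lemma 2.1** *The matrix $T=(t_{ij})=VS+\eta\kappa^t$ has zero diagonal elements and positive off-diagonal elements.*

**Proof.** Let $C_i=\{u\in\mathbb R^r\mid u\ge0,\ u_i=0\}$, with $(r-1)$-dimensional Lebesgue measure (a unit point mass if $r=1$). Then
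$$\Psi_i(y)=\int_{C_i}f_V(y-u)\,du,\qquad V\nabla\Psi_i(y)=\int_{C_i}(u-y)f_V(y-u)\,du.$$
The $i$-th column of $2Dh+hh^t$ is $\nabla h_i+\nabla\Psi_i/\Psi$. Stein's identity gives $VE[\nabla h_i]=E[(Y-\eta)\Psi_i/\Psi]$. Adding the two terms, we find that the $i$-th column of $VS$ is
$$E\Big[\frac1{\Psi(Y)}\int_{C_i}u\,f_V(Y-u)\,du\Big]-\eta\kappa_i .$$
On $C_i$ we have $u_i=0$, and $u_l>0$ almost everywhere for $l\ne i$. ■

Substituting the diagonal elements into (2.3) yields
$$\Delta(\mu)=-\sum_i\frac{g_{ii}}{v_{ii}}\eta_i\kappa_i-\sum_{i<j}\gamma_{ij}s_{ij}. \tag{2.4}$$
Suppose that $r=2$ and $\mu=0$. Then $v_{11}s_{11}+v_{12}s_{12}=t_{11}=0$, and therefore $0<t_{21}=v_{12}s_{11}+v_{22}s_{12}=v_{22\cdot1}s_{12}$. Thus
$$\Delta(0)=-\gamma_{12}s_{12}\quad\text{with }s_{12}>0\qquad(r=2). \tag{2.5}$$

As in Kubokawa and Strawderman (2011), we keep some restrictions binding and move infinitely far from the others. This step does not require $B$ to have full rank. Call $i$ and $j$ *adjacent* if the corresponding rows of $B$ are linearly independent and there is a $\mu_0$ such that $(B\mu_0)_i=(B\mu_0)_j=0$ while all other coordinates of $B\mu_0$ are positive. By Lemma A.2, $\Delta(n\mu_0)$ converges, as $n\to\infty$, to the risk difference at the origin in the problem having only the restrictions $i$ and $j$. By (2.5), the limit is positive if $\gamma_{ij}<0$. This proves the following.

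**Proposition 2.1** *Let $B$ be any matrix for which $\Omega$ has an interior point. If $\hat\theta^{GB}$ is minimax, then $\gamma_{ij}\ge0$ for every adjacent pair. If $B$ has rank $r$, all pairs are adjacent, so that (NC) is necessary for minimaxity.*

Formula (2.5) also shows how far Hartigan's theorem extends in the normal model.

**Proposition 2.2** *Let $k\ge2$. The inequality $\Delta(\mu)\le0$ holds for every closed convex set $\Omega$ with an interior point and every $\mu\in\Omega$ if and only if $AA^t=c\Sigma^{-1}$ for some $c\ge0$.*

**Proof.** Sufficiency is Hartigan's theorem applied to $\Sigma^{-1/2}X$. For necessity, take non-zero $b_1,b_2$ with $b_1^t\Sigma b_2=0$. For the matrices $B$ with rows $b_1^t$ and $\pm b_2^t$, we have $\gamma_{12}=\mp2b_1^t\Sigma AA^t\Sigma b_2$. By (2.5) both values are non-negative, so both vanish. Thus $Q=\Sigma^{1/2}AA^t\Sigma^{1/2}$ satisfies $x^tQy=0$ whenever $x^ty=0$. Every non-zero vector is then an eigenvector of $Q$, and $Q=cI_k$. ■

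### 2.2 A sufficient condition for minimaxity

Formula (2.4) does not show that (NC) is sufficient, because $s_{ij}$ can be negative. We therefore use the off-diagonal elements of $T$ as well. Let $M=(m_{ij})$ be any solution of
$$MV+VM^t=2G. \tag{2.6}$$
Since $S$ is symmetric, $\operatorname{tr}(GS)=\operatorname{tr}(MVS)$, and Lemma 2.1 gives
$$\Delta(\mu)=\sum_{i\ne j}m_{ij}t_{ji}-\kappa^tM\eta. \tag{2.7}$$
Equation (2.6) determines $MV$ only up to a skew-symmetric matrix, and we may choose a different solution for each $\mu$.

**[1] Triangular solutions.** For each ordering $\pi=(\pi_1,\dots,\pi_r)$ of $\{1,\dots,r\}$, there is exactly one solution $M_\pi$ of (2.6) such that $m_{ij}=0$ whenever $i$ precedes $j$ in $\pi$. To see this, relabel so that $\pi$ is the natural ordering, and write $V=LL^t$ with $L$ lower triangular. Then $M$ is lower triangular if and only if $N=L^{-1}ML$ is, and (2.6) becomes $N+N^t=2L^{-1}G(L^{-1})^t$. This equation has exactly one lower triangular solution.

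**[2] Choice of the ordering.** One of these solutions always makes the last term of (2.7) non-positive. We find it by moving from $\eta$ to the origin along successive faces of the orthant, as in the active set methods of optimization.

**Lemma 2.2** *Let $V$ be positive definite and $G$ non-negative definite. For every $\eta\ge0$ and every $\kappa$ with positive coordinates, there is an ordering $\pi$ such that $\kappa^tM_\pi\eta\ge0$.*

**Proof.** For a proper subset $J$ of $\{1,\dots,r\}$, define $z^J\in\mathbb R^r$ by
$$z^J_i=\kappa_i\quad(i\notin J),\qquad (Vz^J)_i=0\quad(i\in J).$$
This is possible because $V_{JJ}$ is nonsingular. Put $p^J=Vz^J$. Since $\kappa-z^J$ vanishes outside $J$,
$$\kappa^tx=(z^J)^tx\quad\text{for every }x\text{ that vanishes on }J. \tag{2.8}$$
In particular $\kappa^tp^J=(z^J)^tVz^J>0$. Hence $p^J$ has a positive coordinate, whose index lies outside $J$.

Start with $J_0=\emptyset$ and $\eta^0=\eta$. Suppose that $n<r$ and that $\eta^n\ge0$ vanishes on $J_n=\{\pi_1,\dots,\pi_n\}$. Let
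$$c_n=\min\{\eta^n_i/p^{J_n}_i\mid p^{J_n}_i>0\}\ge0,$$
let $\pi_{n+1}$ be an index attaining the minimum, and put $\eta^{n+1}=\eta^n-c_np^{J_n}$. Then $\eta^{n+1}\ge0$, and it vanishes on $J_{n+1}$. After $r$ steps we have an ordering $\pi$ and $\eta^r=0$, so that
$$\eta=\sum_{n=0}^{r-1}c_np^{J_n}.$$

Let $J$ be one of $J_0,\dots,J_{r-1}$. The $(i,j)$ element of $M_\pi$ is zero for $i\in J$ and $j\notin J$, so $M_\pi p^J$ vanishes on $J$. By (2.8) and (2.6),
$$\kappa^tM_\pi p^J=(z^J)^tM_\pi Vz^J=(z^J)^tGz^J\ge0.$$
Summing with the weights $c_n$ completes the proof. ■

**[3] A general sufficient condition.** In (2.7), take $M=M_\pi$ with $\pi$ given by Lemma 2.2. Since $t_{ji}>0$ for $i\ne j$, we obtain a finite condition which requires no assumption on the signs in $V$.

**Proposition 2.3** *The estimator $\hat\theta^{GB}$ is minimax if*

**(SC)** *for every ordering $\pi$, the off-diagonal elements of $M_\pi$ are non-positive.*

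For instance, if all $\gamma_{ij}$ vanish, then every $M_\pi$ equals $\operatorname{diag}(g_{ii}/v_{ii})$, and (SC) holds.

## 3 Necessary and Sufficient Conditions for Minimaxity

### 3.1 Sufficiency of the condition (NC)

We use the following standard fact (Berman and Plemmons (1994), Chapter 6):

**(M)** If a symmetric positive definite matrix has non-positive off-diagonal elements, then all elements of its inverse are non-negative.

**Lemma 3.1** *Under (N), the condition (NC) implies (SC).*

**Proof.** For any solution of (2.6), we have $g_{ii}=\sum_lm_{il}v_{li}$ and $2g_{ij}=\sum_lm_{il}v_{lj}+\sum_lm_{jl}v_{li}$. Therefore
$$\gamma_{ij}=-\sum_{l\ne i}m_{il}v_{lj\cdot i}-\sum_{l\ne j}m_{jl}v_{li\cdot j}.$$
Both (N) and (NC) are invariant under relabeling, so it is enough to consider the lower triangular solution. For it,
$$\sum_{l<i}v_{jl\cdot i}\,m_{il}=-\gamma_{ij}-\sum_{l<j}m_{jl}v_{li\cdot j},\qquad j=1,\dots,i-1. \tag{3.1}$$
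We use induction on the rows. The off-diagonal elements of the first row are zero. Assume that $m_{jl}\le0$ for $l<j<i$. The indices $l,i,j$ in the last sum of (3.1) are distinct, so $m_{jl}v_{li\cdot j}\ge0$ by (N). Thus the right-hand side of (3.1) is non-positive.

The coefficient matrix $(v_{jl\cdot i})_{j,l<i}$ is the conditional covariance matrix of $(Y_1,\dots,Y_{i-1})$ given $Y_i$. It is positive definite, and its off-diagonal elements are non-positive by (N). By (M), $m_{il}\le0$ for all $l<i$. ■

**Lemma 3.2** *Under (P), $s_{ij}>0$ for all $i\ne j$ and all $\eta$.*

**Proof.** A non-negative function $q$ is multivariate totally positive of order two (MTP$_2$) if $q(x\vee y)q(x\wedge y)\ge q(x)q(y)$ for all $x,y$. Products of MTP$_2$ functions are MTP$_2$, and the property is preserved when some variables are integrated out with respect to Lebesgue measure (Karlin and Rinott (1980)).

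Under (P), the mixed second derivatives of $\log f_V$ are non-negative, so $f_V$ is MTP$_2$. Each indicator $I(z_i\le y_i)$ is MTP$_2$ in $(y,z)$. Hence $\Psi(y)=\int f_V(z)\prod_iI(z_i\le y_i)\,dz$ is MTP$_2$. This gives $\partial h_i/\partial y_j\ge0$ for $i\ne j$, and so $s_{ij}\ge E[h_ih_j]>0$. ■

We can now prove the main result.

**Proposition 3.1** *Let $X\sim\mathcal N_k(\mu,\Sigma)$ and $\Omega=\{\mu\mid B\mu\ge0\}$, where $B$ has full row rank. Assume that, after relabeling the restrictions, $V=B\Sigma B^t$ is block diagonal with one or more blocks, each satisfying (P) or (N). Then, for every $A$, the estimator $\hat\theta^{GB}$ is minimax if and only if*
$$2g_{ij}\le v_{ij}\Big(\frac{g_{ii}}{v_{ii}}+\frac{g_{jj}}{v_{jj}}\Big)\quad\text{for all }i\ne j.$$

**Proof.** Necessity is Proposition 2.1. For sufficiency, note that $\Psi$ factors over the blocks and that the corresponding subvectors of $Y$ are independent. For $i$ and $j$ in different blocks, we thus have $s_{ij}=\kappa_i\kappa_j$ and $\gamma_{ij}=-2g_{ij}$. Hence
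$$\Delta(\mu)=\sum_J\operatorname{tr}(G_{JJ}S_{JJ})-{\sum_{i<j}}'\gamma_{ij}\kappa_i\kappa_j, \tag{3.2}$$
where $J$ runs over the blocks and $\sum'$ over pairs in different blocks. The sum $\sum'$ is non-negative by (NC).

The matrix $S_{JJ}$ is the matrix (2.1) for $(\eta_J,V_{JJ})$. The identities (2.4) and (2.7) for $\operatorname{tr}(GS)$, and the lemmas above, are valid for any non-negative definite $G$, so they apply to $G_{JJ}$. If $V_{JJ}$ satisfies (P), then $\operatorname{tr}(G_{JJ}S_{JJ})\le0$ by (2.4) and Lemma 3.2. If it satisfies (N), the same inequality follows from (2.7) and Lemmas 2.2 and 3.1. ■

### 3.2 Examples

**Example 3.1 (Correlated positive means)** Let $B=I_k$, so that $V=\Sigma$. Proposition 3.1 covers every $\Sigma$ when $k=2$. For $k=2$, $A=I_2$ and correlation coefficient $\rho$,
$$\gamma_{12}=-\sigma_{12}(\sigma_{11}+\sigma_{22})(1-\rho^2).$$
For any $k\ge2$, the intraclass matrix $\Sigma=(1-\rho)I_k+\rho\mathbf 1\mathbf 1^t$, $-1/(k-1)<\rho<1$, satisfies (P) if $\rho\ge0$ and (N) if $\rho\le0$. For $A=I_k$,
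$$\gamma_{ij}=-2\rho(1-\rho)\{1+(k-1)\rho\}.$$
In both models, $\hat\mu^{GB}$ is minimax under $\|\hat\mu-\mu\|^2$ if and only if $\rho\le0$.

**Example 3.2 (Simple order)** Let $X_i\sim\mathcal N(\mu_i,1/n_i)$ be independent, with $\mu_1\le\dots\le\mu_k$, and put $(B\mu)_i=\mu_{i+1}-\mu_i$. Then $V$ is tridiagonal with $v_{i-1,i}=-1/n_i$. Hence (N) holds, and (NC) is necessary and sufficient for every $A$.

When all $n_i$ are equal, write $A^t=(a_{(1)},\dots,a_{(k)})$ and $d_i=a_{(i+1)}-a_{(i)}$. The criterion is
$$d_i^td_j\le0\quad(|i-j|\ge2),\qquad \|d_i\|^2+\|d_{i+1}\|^2+4d_i^td_{i+1}\le0\quad(1\le i\le k-2).$$

For general $n_i$, consider the loss $\sum_in_iw_i(\hat\mu_i-\mu_i)^2$ with $w_i\ge0$. Then $G$ is tridiagonal, $g_{i-1,i}=-w_i/n_i$, and $g_{ii}/v_{ii}=(n_{i+1}w_i+n_iw_{i+1})/(n_i+n_{i+1})$. The estimator is minimax if and only if
$$\frac{w_i-w_{i-1}}{n_{i-1}+n_i}\ \ge\ \frac{w_{i+1}-w_i}{n_i+n_{i+1}},\qquad i=2,\dots,k-1.$$
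That is, $w_i$ must be a concave function of $n_1+\dots+n_{i-1}+n_i/2$.

**Example 3.3 (Tree order)** In the same sampling model, let $\mu_1\le\mu_i$ for $i=2,\dots,k$. Then $V=\operatorname{diag}(1/n_2,\dots,1/n_k)+\mathbf 1\mathbf 1^t/n_1$, which satisfies (P). Again (NC) is necessary and sufficient for every $A$. Under the weighted loss of Example 3.2, it reads
$$\frac{w_i-w_1}{n_1+n_i}+\frac{w_j-w_1}{n_1+n_j}\ge0,\qquad 2\le i<j\le k.$$

### 3.3 Non-minimaxity under dependence of mixed sign

Some assumption on $V$ is needed in Proposition 3.1, even for three restrictions and a diagonal loss.

**Proposition 3.2** *Let $k=3$, $\Sigma=\operatorname{diag}(1,1,\varepsilon^2)$, $AA^t=\operatorname{diag}(1+3\varepsilon^2,1+\varepsilon^2,0)$ and $\Omega=\{\mu\mid 0\le\mu_1\le\mu_2,\ \mu_3\le\mu_2\}$. Then (NC) holds for every $\varepsilon>0$, but $\hat\theta^{GB}$ is not minimax when $\varepsilon$ is sufficiently small.*

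**Proof.** Here $Y=(X_1,X_2-X_1,X_2-X_3)^t$, and
$$V=\begin{pmatrix}1&-1&0\\-1&2&1\\0&1&1+\varepsilon^2\end{pmatrix},\qquad
G=\begin{pmatrix}1+3\varepsilon^2&-1-3\varepsilon^2&0\\-1-3\varepsilon^2&2+4\varepsilon^2&1+\varepsilon^2\\0&1+\varepsilon^2&1+\varepsilon^2\end{pmatrix}.$$
Thus $\gamma_{12}=\varepsilon^2$ and $\gamma_{13}=\gamma_{23}=0$. By (2.4), $\Delta(0)=-\varepsilon^2s_{12}$, where
$$s_{12}=E\big[2\Psi_{12}/\Psi-\Psi_1\Psi_2/\Psi^2\big].$$
It remains to show that $s_{12}<0$ at $\mu=0$ for small $\varepsilon$.

Let $f$ and $F$ be the density and distribution function of $(Y_1,Y_2)$ at $\mu=0$. They do not depend on $\varepsilon$. We have $Y_3=Y_1+Y_2+\varepsilon\xi$, where $\xi$ is independent of $(Y_1,Y_2)$ and has the standard normal distribution function $\Phi$. Therefore
$$\Psi(y)=\int_{-\infty}^{y_1}\int_{-\infty}^{y_2}f(z_1,z_2)\,\Phi\Big(\frac{y_3-z_1-z_2}{\varepsilon}\Big)dz_2\,dz_1 .$$
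Differentiate with $y_3$ fixed, and then substitute $y_3=y_1+y_2+\varepsilon\xi$. This gives
$$\Psi_{12}=f(y_1,y_2)\Phi(\xi),\qquad \Psi\ge F(y_1,y_2)\Phi(\xi).$$
For fixed $(y_1,y_2,\xi)$, dominated convergence also gives $\Psi\to F$, $\Psi_1\to F_1$ and $\Psi_2\to F_2$ as $\varepsilon\to0$, where subscripts on $F$ denote partial derivatives.

Now $\Psi_{12}/\Psi\le f/F$, which grows at most polynomially by Lemma A.1. Apply dominated convergence to the first term of $s_{12}$ and Fatou's lemma to the second. Since $E[\Phi(\xi)]=1/2$,
$$\limsup_{\varepsilon\to0}s_{12}\le E\big[(fF-F_1F_2)/F^2\big].$$
Finally, $f(z_1,z_2)$ is proportional to $\exp(-z_1^2-z_1z_2-z_2^2/2)$, so at every point
$$fF-F_1F_2=\int_{-\infty}^{y_1}\int_{-\infty}^{y_2}f(y_1,z_2)f(z_1,y_2)\big\{e^{-(y_1-z_1)(y_2-z_2)}-1\big\}dz_2\,dz_1<0 .$$
Hence $\Delta(0)>0$ for small $\varepsilon$. ■

## 4 Extensions to Other Estimators, Distributions and Restrictions

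### 4.1 The maximum likelihood estimator

Kubokawa and Strawderman (2011) showed that their condition is also sufficient for minimaxity of the truncated estimator, which is the MLE in the independent normal model. This statement extends to our setting. The case $r\le2$ is already covered, without (NC), by Rueda and Salvador (1995).

The Kuhn–Tucker conditions express the MLE as $\hat\mu^{ML}=X+\Sigma B^th(Y)$, where, in this subsection only, $h$ is determined by
$$h\ge0,\qquad U=Y+Vh\ge0,\qquad h_iU_i=0\quad(i=1,\dots,r).$$
The vector $U$ is the projection of $Y$ onto the orthant in the metric $V^{-1}$, so $h$ is Lipschitz continuous. Near almost every $y$, there is a set $J$ such that $h_J=-(V_{JJ})^{-1}y_J$ and $h_i=0$ for $i\notin J$. Thus $Dh$ is symmetric, and (2.2) and (2.3) hold for the MLE with $S$ and $\kappa$ defined by (2.1). All $\kappa_i$ are positive, since $h(-Vc)=c$ for $c\ge0$. Stein's identity now gives
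$$VS=2E[Uh^t]-2\eta\kappa^t-VE[hh^t], \tag{4.1}$$
where $E[Uh^t]$ has non-negative elements and a zero diagonal.

**Proposition 4.1** *The estimator $A^t\hat\mu^{ML}$ is minimax under (SC). It is also minimax under (NC) if $V$ satisfies the assumption of Proposition 3.1.*

**Proof.** Under (SC), choose $M=M_\pi$ by Lemma 2.2. Then (4.1) gives
$$\operatorname{tr}(GS)=2\sum_{i\ne j}m_{ij}E[h_iU_j]-2\kappa^tM\eta-E[h^tGh]\le0.$$

For the second assertion, $h$ splits over the blocks, so (3.2) holds and it suffices to treat one block. Under (N), apply Lemma 3.1 and the inequality just proved.

Under (P), all elements of $V$ are non-negative by (M), so $(VS)_{ii}\le0$ by (4.1). Put $K=V^{-1}$, and let $I$ be the complement of a set $J$. By (M), the matrix
$$(V_{JJ})^{-1}=K_{JJ}-K_{JI}(K_{II})^{-1}K_{IJ}$$
has non-positive off-diagonal elements. Hence $\partial h_i/\partial y_j\ge0$ almost everywhere, and $s_{ij}\ge0$, for $i\ne j$. The result follows from (2.3). ■

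### 4.2 Independent non-normal coordinates

We next give a statement containing both the orthant case of Proposition 3.1 and Proposition 2.3 of Kubokawa and Strawderman (2011). Let $B=I_k$, and let $X$ consist of independent blocks, each of one of two kinds:

(i) a normal vector whose covariance matrix satisfies (P) or (N);

(ii) a single variable $X_i$ with density $f_i(x-\mu_i)$, where $f_i$ has finite variance and, without loss of generality, mean zero.

Put $\Sigma=\operatorname{Cov}(X)$, and define $V$, $G$ and $\gamma_{ij}$ as before. The uniform prior posterior mean $\hat\mu^{GB}$ is computed block by block.

For a block of kind (ii), we use the following known facts (Kubokawa (2012); Kubokawa and Strawderman (2011), Section 2). The mean squared error of $\hat\mu_i^{GB}$ is at most $\sigma_{ii}$ for $\mu_i\ge0$, equals $\sigma_{ii}$ at $\mu_i=0$, and tends to $\sigma_{ii}$ as $\mu_i\to\infty$. Its bias is non-negative, is positive at $\mu_i=0$, and tends to zero as $\mu_i\to\infty$.

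**Proposition 4.2** *In this model, $\hat\theta^{GB}$ is minimax if and only if (NC) holds.*

**Proof.** Define $\kappa$ and $S$ by (2.2). For normal blocks this agrees with (2.1). For a block of kind (ii), the facts above give $\kappa_i\ge0$ and $s_{ii}\le0$. Independence gives (3.2), and sufficiency follows as in Proposition 3.1.

For necessity, fix $i\ne j$, put $\mu_i=\mu_j=0$, set all other coordinates equal to $n$, and let $n\to\infty$. By Lemma A.2 and the facts above, $\Delta(\mu)$ tends to the risk difference at the origin with only the restrictions $i$ and $j$ imposed. If these belong to the same block, the limit is a positive multiple of $-\gamma_{ij}$ by (2.5).

If they belong to different blocks, the mean squared error matrix of each block equals its covariance matrix in the limit. For a normal block with one restriction, this follows from (2.2) and Lemma 2.1 with $r=1$ and $\eta=0$. The limiting bias vector is $c_i\Sigma e_i+c_j\Sigma e_j$, where $c_i,c_j>0$ and $e_i,e_j$ are coordinate vectors. The limit of $\Delta(\mu)$ is therefore $2g_{ij}c_ic_j=-\gamma_{ij}c_ic_j$. In both cases, minimaxity requires $\gamma_{ij}\ge0$. ■

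### 4.3 General convex sets

Return to the normal model, and let $\Omega$ be any closed convex set with an interior point. Let $\nu(u)$ be the inward unit normal, defined almost everywhere for the surface measure $d\sigma$ on $\partial\Omega$. The divergence theorem gives
$$\nabla\psi(x)=\int_{\partial\Omega}\nu(u)f_\Sigma(x-u)\,d\sigma(u),\qquad
\Sigma\nabla^2\psi(x)=\int_{\partial\Omega}(u-x)\nu(u)^tf_\Sigma(x-u)\,d\sigma(u),$$
where $\nabla^2$ denotes the Hessian matrix.

As in (2.3), $\Delta(\mu)=\operatorname{tr}(\Sigma AA^t\Sigma\tilde S)$ for the symmetric matrix $\tilde S=E[\nabla^2\log\psi+\nabla^2\psi/\psi]$. We may therefore replace $AA^t$ by any $H$ with $H+H^t=2AA^t$. Using Stein's identity $\Sigma E[\nabla^2\log\psi]=E[(X-\mu)(\nabla\psi)^t/\psi]$, we obtain
$$\Delta(\mu)=E\Big[\frac1{\psi(X)}\int_{\partial\Omega}\nu(u)^t\Sigma H(u-\mu)\,f_\Sigma(X-u)\,d\sigma(u)\Big]. \tag{4.2}$$

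**Proposition 4.3** *Suppose that for each $\mu\in\Omega$ there is a matrix $H$, possibly depending on $\mu$, such that $H+H^t=2AA^t$ and $\nu(u)^t\Sigma H(u-\mu)\le0$ for almost all $u\in\partial\Omega$. Then $\Delta(\mu)\le0$ on $\Omega$. If $\Omega$ is a cone, $\hat\theta^{GB}$ is minimax.*

Hartigan's theorem is the case $H=\Sigma^{-1}$. Allowing $H$ to vary with $\mu$ gives an exact answer for a non-polyhedral cone.

**Example 4.1 (Circular cone)** Let $k\ge2$, $\Sigma=I_k$, $\mu=(\mu_1,\mu')$ and $\Omega=\{\mu\mid\mu_1\ge c\|\mu'\|\}$ with $c>0$. Under the loss $a(\hat\mu_1-\mu_1)^2+b\|\hat\mu'-\mu'\|^2$, $a,b\ge0$, the estimator $\hat\mu^{GB}$ is minimax if and only if $a\le b$.

To prove this, write $\mu'=\rho e$ with $\rho\ge0$ and $\|e\|=1$. For real $\tau$, define $H$ by
$$H(u_1,u')=(au_1+\tau e^tu',\ bu'-\tau u_1e).$$
Its symmetric part is the loss matrix. A non-zero boundary point $u$ is a positive multiple of $(c,\omega)$ with $\|\omega\|=1$, and $\nu(u)$ is a positive multiple of $(1,-c\omega)$. Thus $\nu(u)^tHu$ has the sign of
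$$c(a-b)+\tau(1+c^2)e^t\omega .$$
Taking $\mu=0$ and $\tau=0$ in (4.2) shows that $\Delta(0)$ has the sign of $a-b$, which proves necessity.

Now let $a\le b$ and $\mu\ne0$. Put $\tau_0=c(b-a)/(1+c^2)$ and $\tau=\min\{\tau_0,b\rho/\mu_1\}$. Then $\nu(u)^tHu\le0$. Moreover, $H\mu=(a\mu_1+\tau\rho,(b\rho-\tau\mu_1)e)$ belongs to $\Omega$. This is clear if $\tau=b\rho/\mu_1$. Otherwise $b\rho-\tau_0\mu_1>0$, and $\mu_1\ge c\rho$ gives
$$a\mu_1+\tau_0\rho-c(b\rho-\tau_0\mu_1)\ge\rho\{c(a-b)+\tau_0(1+c^2)\}=0.$$
Hence $\nu(u)^tH\mu\ge0$, and Proposition 4.3 applies.

## 5 Concluding Remarks

For normal observations with known covariance and linearly independent restrictions, the sign condition of Kubokawa and Strawderman (2011) generalizes to (NC). This condition is always necessary, and it is sufficient when each block of $V$ satisfies (P) or (N). This answers their problem (3), for the generalized Bayes estimator in the normal model, on a class of cones that includes the simple and tree orders with independent observations. Proposition 2.2 answers the normal part of their problem (4).

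We have not obtained a necessary and sufficient condition for every $V$, and Proposition 3.2 shows that (NC) alone cannot be one. The following questions remain.

(1) By Lemma A.2, minimaxity requires that, for every subset of $r$ linearly independent restrictions, the problem with only those restrictions has a non-positive risk difference at the origin. Are these finitely many inequalities sufficient for every $V$?

(2) What is the exact criterion for cones with more facets than dimensions? Propositions 2.1 and 4.3 give a necessary condition and a sufficient condition, respectively.

(3) Lemma 2.1 uses normality. Is there a comparable criterion for dependent non-normal observations?

## References

[1] Berman, A. and Plemmons, R.J. (1994). *Nonnegative Matrices in the Mathematical Sciences.* SIAM, Philadelphia.

[2] Farrell, R.H. (1964). Estimators of a location parameter in the absolutely continuous case. *Ann. Math. Statist.*, **35**, 949-998.

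[3] Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

[4] Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Letters*, **67**, 285-288.

[5] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Analysis*, **10**, 467-498.

[6] Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.*, **32**, 136-142.

[7] Kubokawa, T. (2012). Minimax estimation of linear combinations of restricted location parameters. *IMS Collections*, **8**, 24-41.

[8] Kubokawa, T. and Strawderman, W.E. (2011). A unified approach to non-minimaxity of sets of linear combinations of restricted location estimators. *J. Multivariate Analysis*, **102**, 1429-1444. Numbering refers to Discussion Paper CIRJE-F-786.

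[9] Kumar, S. and Sharma, D. (1989). On the Pitman estimator of ordered normal means. *Comm. Statist. Theory Methods*, **18**, 4163-4175.

[10] Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli*, **18**, 635-643.

[11] Rueda, C. and Salvador, B. (1995). Reduction of risk using restricted estimators. *Comm. Statist. Theory Methods*, **24**, 1011-1023.

[12] Shinozaki, N. and Chang, Y.-T. (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. *Statist. Decisions*, **17**, 125-136.

[13] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135-1151.

[14] Tsukuma, H. and Kubokawa, T. (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Analysis*, **99**, 141-164.

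[15] van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems: Admissibility and Minimaxity Properties.* Lecture Notes in Statistics **188**, Springer.

## A Limits of Risks and Minimaxity of the Unbiased Estimator

**Lemma A.1** *Let $\Omega$ be a measurable set containing a ball. The first and second derivatives of $\log\psi$ are bounded in absolute value by $C(1+\|x\|^2)$, where $C$ depends only on $\Sigma$ and the ball. In particular, this applies to the logarithm of a nonsingular normal distribution function.*

**Proof.** Let $Z\sim\mathcal N_k(0,\Sigma)$ and $E_x=\{x-Z\in\Omega\}$, so that $\psi(x)=P(E_x)$. Differentiation under the integral sign gives
$$\Sigma\nabla\log\psi(x)=-E[Z\mid E_x],\qquad \Sigma\{\nabla^2\log\psi(x)\}\Sigma=\operatorname{Cov}(Z\mid E_x)-\Sigma .$$
Since $E[\exp(Z^t\Sigma^{-1}Z/4)]=2^{k/2}$, Jensen's inequality yields
$$E[Z^t\Sigma^{-1}Z\mid E_x]\le4\log\{2^{k/2}/\psi(x)\}.$$
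Integrating $f_\Sigma(x-u)$ over the ball shows that $-\log\psi(x)\le C'(1+\|x\|^2)$, and the bounds follow. A normal distribution function is the function $\psi$ of an orthant. ■

**Lemma A.2** *Let $\Omega=\{\mu\mid B\mu\ge0\}$ have an interior point, where $B$ has arbitrary rank. Let $\mu_0\in\Omega$, and let $\Omega_0$ be the cone defined by those restrictions for which $(B\mu_0)_i=0$. As $n\to\infty$, the bias and the mean squared error matrix of $\hat\mu^{GB}$ at $n\mu_0$ converge to the corresponding quantities at the origin for the uniform prior on $\Omega_0$.*

**Proof.** By translation, the estimation error at $n\mu_0$ has the same distribution as the error at the origin for the uniform prior on $\Omega-n\mu_0$. These sets contain $\Omega$ and increase to $\Omega_0$. The posterior means therefore converge for every $x$. By Lemma A.1 they have a common polynomial bound, so dominated convergence applies. ■

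The last result is known (Kubokawa (2012), Marchand and Strawderman (2012)). We include the usual limiting Bayes argument in a form that covers all the models above.

**Proposition A.1** *Let $Z=X-\mu$ have a fixed density $f$ with mean zero and finite covariance matrix $\Sigma$. If $\Omega$ is a cone with an interior point, then $A^tX$ is minimax on $\Omega$, with constant risk $\operatorname{tr}(AA^t\Sigma)$.*

**Proof.** For each $n$, the cone contains a cube $c_n+[0,n]^k$. Take the prior $\mu=c_n+n\xi$, where $\xi$ is uniform on $(0,1)^k$ and independent of $Z$. The posterior mean $\hat\mu_n$ satisfies
$$\hat\mu_n-\mu=Z-\frac{\int_{D_n}zf(z)\,dz}{\int_{D_n}f(z)\,dz},\qquad D_n=Z+n(\xi-[0,1]^k).$$
The sets $D_n$ increase to $\mathbb R^k$, so $\hat\mu_n-\mu\to Z$ almost surely. By Fatou's lemma, the lower limit of the Bayes risks is at least $E\|A^tZ\|^2=\operatorname{tr}(AA^t\Sigma)$. The maximum risk of every estimator is at least each of these Bayes risks, which proves the result. ■
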